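# Sequence Independent Lifting of Flow Covers in Networks with Fixed-Charge Supply Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lifting of flow cover (submodular) inequalities in a capacitated network whose supply arcs carry fixed charges. For a single node the lifting function is known to be superadditive, so the arcs outside the cover can be lifted exactly and independently of one another. Superadditivity can fail as soon as there are two nodes. We show that exact lifting is nevertheless sequence independent on every tree, and also in every network when the lifted arcs all enter one node. Both results are cases of a characterization. Fix a graph and the nodes at which lifted arcs may enter. Then lifting is sequence independent for all capacities, demands and covers if and only if no two of these nodes are joined by disjoint paths to nonconsecutive nodes of a cycle. Under this condition we describe all facets that arise by lifting a facet-defining flow cover inequality. On trees with integral data, a recursion gives the lifting coefficients in pseudo-polynomial time.

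## 1 Introduction

This paper asks in which networks a flow cover inequality can be lifted exactly, one arc at a time, without regard to the other lifted arcs. When this is possible, one-dimensional lifting functions determine every facet that extends a given facet-defining cover inequality. When it is not, the coefficients of an arc can depend on the arcs lifted before it.

Flow cover inequalities for a single node are due to Padberg, Van Roy, and Wolsey [1985]. Wolsey [1989] extended them to general networks as *submodular inequalities*. Atamtürk, Küçükyavuz, and Tezel [2017] made these explicit on paths and gave facet conditions.

The standard route to sequence independence is superadditivity of the lifting function; see Wolsey [1977], Gu, Nemhauser, and Savelsbergh [2000], and Atamtürk [2004]. Gu, Nemhauser, and Savelsbergh proved that the lifting function of a single node flow cover is superadditive. From this they obtained all of its lifted facets, a result close to one of Pochet [1993]. Shi, Prokopyev, and Zeng [2022] proved the analogous property for the submodular inequalities of a concave function of one linear form, and Li, Wang, Chen, and Dai [2026] treated general integer variables. In these applications the lifting function has a scalar argument.

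In a network the lifting function has one argument per node. Zeng and Richard [2007] gave a framework for building multidimensional superadditive lifting functions. Closest to our setting, Atamtürk and Muñoz [2004] derived facets of the lot-sizing polytope and liftings of them, and Atamtürk, Gómez, and Küçükyavuz [2016] extended flow covers to three-partitions of a network with constant capacities. The general theory is of limited help here, because the exact lifting function need not be superadditive even on two nodes.

We show that superadditivity asks for too much. Each lifted arc enters a single node, so the lifting function only has to dominate the sum of its values along coordinate directions. For networks with fixed charges on the supply arcs only, we determine exactly when this holds for all data. Let $L$ be the set of nodes that lifted arcs may enter. The only obstruction is a cycle with two nonconsecutive nodes that are reached from $L$ by disjoint paths. This has two immediate consequences.

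- If $L$ is a single node, lifting is sequence independent in every network, and indeed over every polymatroid. Thus the single node theorem of Gu, Nemhauser, and Savelsbergh survives arbitrary submodular side constraints.
- If $L$ consists of all nodes, lifting is sequence independent for all data if and only if there is no cycle with four or more nodes. This covers all trees, and in particular lot-sizing with arbitrary bounds on production, stock and backlog.

We know of no earlier characterization of this kind.

Section 2 defines the model and rewrites the lifting function in terms of *plans*. Section 3 proves that plans can be split among the lifted arcs and deduces the characterization. Section 4 describes the resulting facets, and Section 5 computes their coefficients on trees.

## 2 Lifting in a network

Let $G=(V,E)$ be a simple undirected graph. An edge $vw$ can carry up to $u_{vw}\ge 0$ units from $v$ to $w$ and up to $u_{wv}\ge0$ units back, so directed networks are included. Node $v$ can absorb up to $d_v\ge0$ units. We write $u^-(W)$ for the total capacity from $V\setminus W$ into $W$, $e_v$ for a unit vector, and $z(W)=\sum_{v\in W}z_v$. Put $b(U)=d(U)+u^-(V\setminus U)$. By the max-flow min-cut theorem, the supplies that can be routed and absorbed form the polymatroid

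$$P=\{z\in R_+^V: z(U)\le b(U)\text{ for all }U\subseteq V\}.$$

Each supply arc $j\in N$ enters a node $v_j$ and has capacity $m_j>0$, where we assume $m_je_{v_j}\in P$. The feasible set is

$$X=\Big\{(x,y)\in R_+^N\times\{0,1\}^N:\ \sum_{j\in N}x_je_{v_j}\in P,\ \ x_j\le m_jy_j\text{ for }j\in N\Big\}.$$

Its convex hull is full dimensional. If $|V|=1$, then $X$ is the single node flow set. Inequalities valid for $X$ remain valid if all demands must be met.

We use the following theorem of Edmonds [1970]. Let $h$ be a nonnegative submodular function on the subsets of $V$ with $h(\emptyset)=0$, and let $q\in R^V_+$. Then every maximal vector $a$ of $\{a:0\le a\le q,\ a(W)\le h(W)\text{ for all }W\}$ satisfies

$$a(V)=\min_W\{h(W)+q(V\setminus W)\}. \tag{1}$$

In particular, the maximum flow from supplies $q$ is $r(q)=\min_W\{b(V\setminus W)+q(W)\}$. For $T\subseteq N$ let $m_T=\sum_{j\in T}m_je_{v_j}$ and $\varphi(T)=r(m_T)$.

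Fix $S\subseteq N$ and let $\rho_j=\varphi(S)-\varphi(S\setminus\{j\})$ for $j\in S$. Let $X^0$ be the restriction of $X$ in which the arcs outside $S$ are closed. The submodular inequality of Wolsey [1989],

$$0\le\varphi(S)-\sum_{j\in S}x_j-\sum_{j\in S}\rho_j(1-y_j), \tag{2}$$

is valid for $X^0$. We call it the *flow cover inequality* of $S$. Lifting it means finding valid inequalities for $X$ of the form

$$\sum_{j\in N\setminus S}(\alpha_jx_j+\beta_jy_j)\le\varphi(S)-\sum_{j\in S}x_j-\sum_{j\in S}\rho_j(1-y_j). \tag{3}$$

For $z\in P$, the *lifting function* $f(z)$ is the minimum of the right-hand side of (2) over all $(x,y)\in X^0$ with $z+\sum_{j\in S}x_je_{v_j}\in P$. The coefficients that arc $j$ may receive when it is lifted first form the set

$$\Pi_j=\{(\alpha,\beta):\ \alpha\zeta+\beta\le f(\zeta e_{v_j})\text{ for }0\le\zeta\le m_j\}.$$

**Definition.** Lifting is *sequence independent* if (3) is valid for $X$ whenever $(\alpha_j,\beta_j)\in\Pi_j$ for all $j\in N\setminus S$.

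This says that the coefficients available to an arc do not depend on what was lifted earlier. It does not require the whole multidimensional lifting function to stay unchanged.

**Example.** Let $V=\{1,2\}$, $u_{12}=u_{21}=2$ and $d=(6,6)$. Let $S$ consist of an arc of capacity 8 into node 1 and an arc of capacity 5 into node 2. Then (2) reads

$$x_1+x_2+7(1-y_1)+4(1-y_2)\le12,$$

and it defines a facet of $\mathrm{conv}(X^0)$. Checking the four values of $y$ gives $f(1,4)=f(2,8)=1$. Hence $f$ is not superadditive.

We now put $f$ in a more useful form. Let

$$\sigma(W)=b(V\setminus W)+m_S(W)-\varphi(S),\qquad \lambda_v=\min\{\sigma(W):v\in W\},$$

and write $\lambda_j$ for $\lambda_{v_j}$. Then $\min_W\sigma(W)=0$ and $\rho_j=\max\{0,m_j-\lambda_j\}$. For $z\in R_+^V$ define

$$g(z)=\max_{R\subseteq S}\{r(m_{S\setminus R}+z)-\varphi(S)+\rho(R)\}. \tag{4}$$

If $z\in P$ and the arcs in $R$ are closed, then by (1) the remaining arcs of $S$ can carry a total of $r(m_{S\setminus R}+z)-z(V)$. Therefore

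$$f(z)=z(V)-g(z)\qquad\text{for }z\in P. \tag{5}$$

In studying $g$ we may assume $\sigma(\emptyset)=0$. To see this, take a maximal vector $q\in P$ below $m_S$ and extend it to a maximal vector $q+\delta$ of $P$. Add to $S$ a dummy arc of capacity $\delta_v$ at each node with $\delta_v>0$. The new function is $\sigma'(W)=\sigma(W)-\delta(V\setminus W)$, and $\sigma'(\emptyset)=0$.

If $\sigma(W_0)=0$, then $q(V\setminus W_0)=b(V\setminus W_0)$, so $\delta$ vanishes outside $W_0$. By submodularity, $\sigma(W\cup W_0)=\sigma'(W\cup W_0)\le\sigma'(W)\le\sigma(W)$. Hence no $\lambda_v$ changes, and each dummy arc has $\rho_j=m_j$. It is then optimal in (4) to close all dummy arcs, which gives back the original $g$.

After this reduction, $\sigma$ has the following form with $p=m_S-d$.

**Definition.** An *excess function* on $G$ is a nonnegative set function $\sigma(W)=p(W)+u^-(W)$, where $p\in R^V$ and $u\ge0$. The numbers $\lambda_v$ are defined from $\sigma$ as above.

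An excess function is submodular, and $\sigma(W)$ is the sum of its values on the components of $G[W]$.

**Definition.** Let $J$ be a finite set of *items*, with item $j$ located at node $v_j$. A *plan* is a vector $t\in R_+^J$. Its *value* is $|t|=\sum_jt_j$, its *support* is $R(t)=\{j:t_j>0\}$, and its *load* on $W$ is

$$a_t(W)=\sum_{j\in R(t),\ v_j\in W}(\lambda_j+t_j).$$

A vector $z\in R^V_+$ *serves* $t$ if $a_t(W)\le\sigma(W)+z(W)$ for all $W\subseteq V$.

Informally, an item is a closed arc. The first $\lambda_j$ units of capacity that it frees pay for closing it, and $t_j$ is the gain beyond that.

**Proposition 1** *Let $J=\{j\in S:\rho_j>0\}$. Then $g(z)=\max\{|t|:\ 0\le t\le\rho,\ z\text{ serves }t\}$.*

**Proof.** Closing an arc with $\rho_j=0$ never helps in (4). For $R\subseteq J$ we have $\rho_j=m_j-\lambda_j$ on $R$, so the expression in (4) equals

$$\min_W\{\sigma(W)+z(W)+m_R(V\setminus W)\}-\lambda(R).$$

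By (1), this is the maximum of $\sum_{j\in R}(a_j-\lambda_j)$ subject to $0\le a_j\le m_j$ and $\sum_{j\in R,\,v_j\in W}a_j\le\sigma(W)+z(W)$ for all $W$. When we also maximize over $R$, items with $a_j\le\lambda_j$ can be dropped. Now put $t_j=a_j-\lambda_j$. □

For a set $R$ of items let

$$M(R)=\min\{\sigma(W):v_j\in W\text{ for all }j\in R\},\qquad c(R)=\lambda(R)-M(R).$$

Taking unions and intersections of minimizers shows that $M$ is submodular. Moreover $M(\emptyset)=0$ and $M(\{j\})=\lambda_j$, so

$$M(R)\le M(R\setminus R_1)+\lambda(R_1)\qquad\text{for }R_1\subseteq R. \tag{6}$$

Thus $c$ is supermodular and nondecreasing, and it vanishes on singletons. The *requirement* of a plan is

$$n(t)=|t|+c(R(t))=a_t(V)-M(R(t)).$$

**Proposition 2** *We have $n(t)=\max_W\{a_t(W)-\sigma(W)\}$. If $z$ serves $t$, then so does some $z'\le z$ with $z'(V)=n(t)$.*

**Proof.** A set attaining $M(R(t))$ gives the value $n(t)$. For any $W$, let $R_1$ consist of the items of $R(t)$ located outside $W$. By (6),

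$$a_t(W)-\sigma(W)\le a_t(V)-\lambda(R_1)-M(R(t)\setminus R_1)\le n(t).$$

Now let $z'\le z$ be minimal among the vectors that serve $t$. Clearly $z'(V)\ge n(t)$. Every node with $z'_v>0$ lies in a set whose constraint is tight, and tight sets are closed under union. So for some $W$ we have $z'(V)=z'(W)=a_t(W)-\sigma(W)\le n(t)$. □

In particular, the zero vector serves only the zero plan, and $f(0)=0$.

## 3 Sequence independent lifting

### 3.1 Splitting a plan

Let $L\subseteq V$.

**Definition.** The pair $(G,L)$ *splits* if the following holds for every excess function on $G$ and every set of items. Whenever a plan $t$ is served by $\sum_k\zeta_ke_{s_k}$, with $\zeta_k\ge0$ and nodes $s_k\in L$ that need not be distinct, there are plans $t^k$ such that $t=\sum_kt^k$ and $\zeta_ke_{s_k}$ serves $t^k$.

**Definition.** An *obstruction* in $(G,L)$ is a cycle $C$ together with two node-disjoint paths, possibly of length zero. The paths start in $L$, meet $C$ only in their last nodes, and end at nodes that are not consecutive on $C$.

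We will show that every pair without an obstruction splits. We begin with two nodes $s,s'$, possibly equal. Call a linear order on $V$ *compatible* with $(s,s')$ if $v$ strictly precedes $w$ whenever $G$ has node-disjoint paths from $s$ to $v$ and from $s'$ to $w$. If $s=s'$, every order is compatible.

**Lemma 1** *If $(G,\{s,s'\})$ has no obstruction, then there is a compatible order.*

**Proof.** Assume $s\ne s'$ and use induction on $|E|$. If no path joins $s$ and $s'$, put the component of $s$ first. If $ss'$ is an edge, delete it, since disjoint paths from $s$ and $s'$ cannot use it.

Otherwise, two internally disjoint paths between $s$ and $s'$ would form an obstruction. By Menger's theorem some node $o$ therefore separates $s$ from $s'$. Write $G=G_1\cup G_2$ with $V_1\cap V_2=\{o\}$, $s\in V_1$ and $s'\in V_2$. Neither $(G_1,\{s,o\})$ nor $(G_2,\{o,s'\})$ has an obstruction, because a path starting at $o$ can be prolonged through the other side. List $V_1\setminus\{o\}$ in the order given by induction for $(s,o)$, then $o$, and then $V_2\setminus\{o\}$ in the order given by induction for $(o,s')$.

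Consider disjoint paths from $s$ to $v$ and from $s'$ to $w$. One of them avoids $o$, and by symmetry we may suppose it is the first. Then $v\in V_1\setminus\{o\}$. If $w\in V_2$, we are done. If not, the second path ends with a path from $o$ to $w$ in $G_1$, and induction applies. □

**Lemma 2** *If there is an order compatible with $(s,s')$, then $(G,\{s,s'\})$ splits.*

**Proof.** It suffices to split a plan $t\neq0$ served by $\zeta e_s+\zeta'e_{s'}$ into two parts. Further terms at one node are then handled by repeated use of the case $s=s'$. By Proposition 2 we may lower $\zeta$ and $\zeta'$ so that $\zeta+\zeta'=n(t)$.

*1. Cutting the plan.* Number the items of $R=R(t)$ as $1,\dots,\ell$, following the order of their nodes. Let $R_i=\{1,\dots,i\}$ and $n_i=t(R_i)+c(R_i)$, so that $n_0=0$ and $n_\ell=\zeta+\zeta'$. Choose $i\ge1$ with $n_{i-1}\le\zeta\le n_i$. Put $\tau=\min\{t_i,\,n_i-\zeta\}$ and

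$$t'=(t_1,\dots,t_{i-1},t_i-\tau,0,\dots,0),\qquad t''=(0,\dots,0,\tau,t_{i+1},\dots,t_\ell).$$

If $\tau=t_i$, then $n(t')=n_{i-1}$, and otherwise $n(t')=n_i-\tau=\zeta$. In both cases $n(t')\le\zeta$.

The sets $R_i$ and $\{i,\dots,\ell\}$ share one item, so supermodularity gives $c(\{i,\dots,\ell\})\le c(R)-c(R_i)$. Hence

$$n(t'')\le\tau+n_\ell-n_i\le\zeta'.$$

*2. The vector $\zeta e_s$ serves $t'$.* Write $a=a_t$, $a'=a_{t'}$ and $R'=R(t')$. By Proposition 2, the constraints for sets containing $s$ hold. Suppose that $s\notin W$ and $a'(W)>\sigma(W)$. Passing to a component, we may assume that $G[W]$ is connected. Since $a'\le a$ and $t$ is served, $W$ contains $s'$. If $s=s'$, this is already a contradiction. Since $\sigma(W)\geq 0$, the set $W$ also contains $v_j$ for some $j\le i$.

Let $Y$ be the complement in $V$ of the component of $G-W$ that contains $s$. Then $v_{j'}\in Y$ for all $j'\ge i$. Otherwise there would be a path from $s$ to $v_{j'}$ outside $W$ and a path from $s'$ to $v_j$ inside $W$, so $v_{j'}$ would strictly precede $v_j$.

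Let $Z$ attain $M(R)$ and put $Q=(Z\cap Y)\setminus W$. All neighbors of $Q$ lie in $Y$. So, for $A$ disjoint from $Q$, the increment $\sigma(A\cup Q)-\sigma(A)$ depends only on $A\cap Y$. Since $(Z\setminus Q)\cap Y=Z\cap W$, submodularity gives

$$\sigma(W\cup Q)-\sigma(W)\le\sigma((Z\cap W)\cup Q)-\sigma(Z\cap W)=\sigma(Z)-\sigma(Z\setminus Q).$$

By (6), $\sigma(Z\setminus Q)\ge M(R')-a'(Q)$. Thus

$$\sigma(W\cup Q)\le\sigma(W)+M(R)-M(R')+a'(Q). \tag{7}$$

The difference $a-a'$ is carried by $v_i,\dots,v_\ell$, and these nodes lie in $Z\cap Y\subseteq W\cup Q$. Therefore

$$a(W\cup Q)=a'(W)+a'(Q)+a(V)-a'(V). \tag{8}$$

Now $s\notin W\cup Q$, and $\zeta e_s+\zeta'e_{s'}$ serves $t$. Subtracting (7) from (8), we obtain

$$\zeta'\ge a(W\cup Q)-\sigma(W\cup Q)\ge a'(W)-\sigma(W)+n(t)-n(t')>\zeta',$$

which is a contradiction.

*3. The vector $\zeta'e_{s'}$ serves $t''$.* Repeat step 2 with $s$ and $s'$ exchanged and the order reversed, using $n(t'')\le\zeta'$. □

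Next, we join two graphs at a node. Let $G=G_1\cup G_2$ with $V_1\cap V_2=\{o\}$, and put $\Lambda=\lambda_o$. An excess function on $G$ can be written as

$$\sigma(W)=\sigma_1(W\cap V_1)+\sigma_2(W\cap V_2)+\Lambda\,[o\in W],$$

where $[\,\cdot\,]$ is the indicator and $\sigma_i$ is an excess function on $G_i$ with $\min\{\sigma_i(W):o\in W\}=0$. Indeed, choose the coefficient of $o$ in each $\sigma_i$ to make this minimum zero. The coefficient left over is then $\lambda_o$.

Let $\tilde\sigma_i(W)=\sigma_i(W)+\Lambda[o\in W]$. This is the minimum of $\sigma$ over the sets that meet $V_i$ in $W$. It therefore has the same numbers $\lambda_v$, $v\in V_i$, as $\sigma$.

Take a plan $t$ and a vector $z$ on side $i$. Call $(t,z)$ *admissible* if $a_t(W)\le\sigma_i(W)+z(W)$ for all $W\subseteq V_i\setminus\{o\}$. Define its *draw* as

$$D_i(t,z)=\max\{a_t(W)-\sigma_i(W)-z(W):\ o\in W\subseteq V_i\}.$$

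The following facts are immediate from the definitions.

- **(a)** $z$ serves $t$ for $\tilde\sigma_i$ if and only if $(t,z)$ is admissible and $D_i(t,z)\le\Lambda$.
- **(b)** Let $(t^{(i)},z^{(i)})$ be on side $i$, with the two plans using different items. Then $z^{(1)}+z^{(2)}$ serves $t^{(1)}+t^{(2)}$ for $\sigma$ if and only if both pairs are admissible and their draws sum to at most $\Lambda$.
- **(c)** Adding $\varepsilon e_o$ to $z$ lowers the draw by $\varepsilon$. Adding a new item at $o$ with value $\varepsilon>0$ raises it by $\Lambda+\varepsilon$. Neither operation affects admissibility.

Since $D_i(0,0)=0$, a plan on one side that is served for $\tilde\sigma_i$ is also served for $\sigma$.

**Lemma 3** *If $o\in L_1\cap L_2$ and both $(G_1,L_1)$ and $(G_2,L_2)$ split, then $(G,L_1\cup L_2)$ splits.*

**Proof.** Let $z=\sum_k\zeta_ke_{s_k}$ serve $t$. Assign each item and each term to a side containing its node. This gives pairs $(t^{(i)},z^{(i)})$, and we let $K_i$ index the terms on side $i$. By (b), both pairs are admissible and their draws satisfy $D_1+D_2\le\Lambda$. If both draws are at most $\Lambda$, we use (a) and split each side separately.

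Otherwise, by symmetry, $D_2=\Lambda+\varepsilon$ with $\varepsilon>0$, and so $D_1\le-\varepsilon$. Add to $t^{(1)}$ a new item at $o$ with value $\varepsilon$. By (a) and (c), $z^{(1)}$ serves the enlarged plan $(t^{(1)},\varepsilon)$ for $\tilde\sigma_1$. Split it as

$$(t^{(1)},\varepsilon)=\sum_{k\in K_1}(t^k,\varepsilon_k).$$

Again by (a) and (c), the vector $z^{(2)}+\sum_{k\in K_1}\varepsilon_ke_o$ serves $t^{(2)}$ for $\tilde\sigma_2$. Split this plan as

$$t^{(2)}=\sum_{k\in K_2}t^k+\sum_{k\in K_1}\hat t^k,$$

where $\varepsilon_ke_o$ serves $\hat t^k$.

For $k\in K_2$, the term $\zeta_ke_{s_k}$ serves $t^k$. For $k\in K_1$ we claim that it serves $t^k+\hat t^k$. If $\varepsilon_k=0$, then $\hat t^k=0$ and the claim is clear. If $\varepsilon_k>0$, then (a) and (c) show that $(t^k,\zeta_ke_{s_k})$ and $(\hat t^k,0)$ are admissible, with

$$D_1(t^k,\zeta_ke_{s_k})\le-\varepsilon_k,\qquad D_2(\hat t^k,0)\le\Lambda+\varepsilon_k.$$

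The claim follows from (b). These plans sum to $t$. □

**Lemma 4** *If $G$ is a triangle, then $(G,V)$ splits.*

**Proof.** We use the classical exchange of a triangle for a star. Let the star have leaves $V$ and a new center $o$. Put $p_o=0$, $\hat u_{ov}=u^-(\{v\})$ and $\hat u_{vo}=u^-(V\setminus\{v\})$, and let $\hat\sigma(W)=p(W)+\hat u^-(W)$. Then

$$\min\{\hat\sigma(W),\hat\sigma(W\cup\{o\})\}=\sigma(W)\qquad\text{for }W\subseteq V.$$

For $|W|\le1$ the first term attains the minimum, and for $|W|\ge2$ the second does. Hence $\hat\sigma$ is an excess function with the same $\lambda_v$ on $V$, and a vector on $V$ serves the same plans as before. A single edge splits by Lemmas 1 and 2, so the star splits by Lemma 3. □

**Theorem 1** *If $(G,L)$ has no obstruction, then it splits.*

**Proof.** We use induction on $|V|$. Components can be treated separately, so let $G$ be connected. Lemmas 1 and 2 settle the case $|L|\le2$. Let $|L|\ge3$.

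*Case 1: some cut node $o$ belongs to $L$ or separates two nodes of $L$.* Write $G$ as a union of two smaller connected graphs $G_1,G_2$ that share only $o$ and that each contain a node of $L$. Put $L_i=(L\cap V_i)\cup\{o\}$. The pair $(G_i,L_i)$ has no obstruction, since a path starting at $o$ can be prolonged through the other side to start in $L$. Induction and Lemma 3 complete this case.

*Case 2: there is no such cut node.* Then $L$ lies in one block $B$, and $B$ is 2-connected. Any two nodes of $L$ lie on a common cycle, on which they must be consecutive. So $L$ is a clique. A clique with four nodes contains an obstruction, and therefore $L$ is a triangle.

If $B$ had another node, some path of length at least two with interior outside $L$ would join two nodes of $L$. Together with the third node of $L$, it would form an obstruction. Thus $B$ is the triangle. None of its nodes is a cut node, so $G=B$ and Lemma 4 applies. □

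### 3.2 The characterization

We can now say exactly when lifting is sequence independent. The arcs of $S$ may enter any nodes. Only the lifted arcs are confined to $L$.

**Theorem 2** *For a graph $G$ and a set $L\subseteq V$, the following are equivalent.*

**i** *$(G,L)$ has no obstruction.*

**ii** *For all capacities, demands, supply arcs and sets $S$, the lifting function satisfies*

$$f\Big(\sum_k\zeta_ke_{s_k}\Big)\ge\sum_kf(\zeta_ke_{s_k})$$

*whenever $s_k\in L$, $\zeta_k\ge0$ and $\sum_k\zeta_ke_{s_k}\in P$.*

**iii** *For all such data in which the arcs of $N\setminus S$ enter nodes of $L$, lifting is sequence independent.*

*If* **i** *fails, then* **iii** *fails for an inequality (2) that defines a facet of $\mathrm{conv}(X^0)$.*

**Proof.** Assume **i**. Take an optimal plan in Proposition 1 and split it by Theorem 1. Each part is bounded by $\rho$, so

$$g\Big(\sum_k\zeta_ke_{s_k}\Big)\le\sum_kg(\zeta_ke_{s_k})\qquad\text{for }s_k\in L,\ \zeta_k\ge0. \tag{9}$$

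By (5), this gives **ii**.

Assume **ii**. Let $(x,y)\in X$, and let $(\alpha_j,\beta_j)\in\Pi_j$ for $j\in N\setminus S$. The right-hand side of (3) is at least

$$f\Big(\sum_{j\notin S}x_je_{v_j}\Big)\ge\sum_{j\notin S}f(x_je_{v_j})\ge\sum_{j\notin S}(\alpha_jx_j+\beta_jy_j).$$

This gives **iii**.

Finally, take an obstruction. Let its paths $A_1,A_2$ start at $s_1,s_2\in L$, and let $B_1,B_2$ be the two nonempty paths that remain of $C$ when the ends of $A_1$ and $A_2$ are deleted. Give the edges of these four paths capacity 6 in both directions. Give each of the four edges of $C$ between a $B_i$ and an $A_k$ capacity 2, directed toward $A_k$. Put demand 3 at $s_1$ and at $s_2$. All other capacities and demands are zero.

Let arcs 1 and 2 have capacity 4 and enter $B_1$ and $B_2$. Let arcs 3 and 4 have capacity 3 and enter $s_1$ and $s_2$. For $S=\{1,2\}$, the set $X^0$ is given by $x_1+x_2\le6$ and $x_j\le4y_j$. Inequality (2) is its flow cover facet

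$$x_1+x_2+2(1-y_1)+2(1-y_2)\le6.$$

When arc 4 is closed, we have $x_1+x_2+x_3\le6$, $x_1+x_3\le5$ and $x_2+x_3\le5$. Checking zero, one and two open arcs in $S$ shows that $x_3-y_3$ may be added to the left-hand side. By symmetry, $x_4-y_4$ may be added instead. But if both are added, the feasible point with $y_1=y_2=0$, $y_3=y_4=1$ and $x_3=x_4=3$ gives $8>6$. □

**Corollary 1** *In every network and for every node $s$, the function $\zeta\mapsto f(\zeta e_s)$ is superadditive on its domain. Hence lifting is sequence independent if all arcs of $N\setminus S$ enter $s$. The same holds if $P$ is any polymatroid.*

**Proof.** An obstruction needs two nodes of $L$. For the last statement, Section 2 and the case $s=s'$ of Lemma 2 use only that $b$ is nonnegative and submodular with $b(\emptyset)=0$. □

**Corollary 2** *If lifted arcs may enter all nodes, lifting is sequence independent for all data if and only if $G$ has no cycle with four or more nodes.*

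Merging nodes only relaxes $X$. So Corollary 2 gives valid inequalities for any network once its nodes are merged into a tree, for instance along breadth-first layers. Merging all nodes recovers the single node case.

## 4 Lifted flow cover facets

Theorem 2 reduces the liftings of a flow cover to a separate two-dimensional problem for each arc. By (4) and (5), the function $\zeta\mapsto f(\zeta e_{v_j})$ is continuous and piecewise linear. Let $H_j$ be the finite set of pairs $(\alpha,\beta)$ for which $\alpha\zeta+\beta$ is a linear piece of its lower convex envelope on $[0,m_j]$.

**Theorem 3** *Suppose that the arcs of $N\setminus S$ enter nodes of $L$, that $(G,L)$ has no obstruction, and that (2) defines a facet of $\mathrm{conv}(X^0)$. Then (3) defines a facet of $\mathrm{conv}(X)$ if and only if $(\alpha_j,\beta_j)\in H_j$ for every $j\in N\setminus S$.*

**Proof.** By Theorem 2, (3) is valid exactly when $(\alpha_j,\beta_j)\in\Pi_j$ for all $j$. Each $\Pi_j$ is a two-dimensional polyhedron. Its vertices are the lines that touch the graph of $f(\zeta e_{v_j})$ at two distinct points, and these are the elements of $H_j$.

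Suppose every pair is a vertex. Start from $2|S|$ affinely independent points of $X^0$ at which (2) is tight. For each $j\notin S$, add two tight points that have $y_j=1$, distinct values of $x_j$, and all other arcs outside $S$ closed. We obtain $2|N|$ affinely independent tight points, so (3) defines a facet.

If some pair is not a vertex, then (3) is the average of two distinct valid inequalities of the form (3). They agree on the variables of $S$, so they are not multiples of each other. Hence (3) does not define a facet. □

Thus exactly $\prod_{j\notin S}|H_j|$ facets extend (2), and every lifting order can produce all of them. A most violated one at a fractional point $(x^*,y^*)$ is found arc by arc, by taking a piece of the envelope at $x_j^*/y_j^*$ when $y_j^*>0$. For $|V|=1$ this is the description of Gu, Nemhauser, and Savelsbergh [2000].

If only the value of the maximum flow is modeled, no facet hypothesis is needed. Let

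$$\hat X=\{(\theta,y)\in R\times\{0,1\}^N:\ \theta\le\varphi(\{j:y_j=1\})\}.$$

The next result lifts an inequality of Nemhauser and Wolsey [1981] exactly. It is a network counterpart of a result of Shi, Prokopyev, and Zeng [2022].

**Theorem 4** *If the arcs of $N\setminus S$ enter nodes of $L$ and $(G,L)$ has no obstruction, then*

$$\theta\le\varphi(S)-\sum_{j\in S}\rho_j(1-y_j)+\sum_{j\in N\setminus S}g(m_je_{v_j})\,y_j$$

*defines a facet of $\mathrm{conv}(\hat X)$.*

**Proof.** For $R\subseteq S$ and $T\subseteq N\setminus S$, (4) and (9) give

$$\varphi((S\setminus R)\cup T)-\varphi(S)+\rho(R)\le g(m_T)\le\sum_{j\in T}g(m_je_{v_j}).$$

So the inequality is valid. It is tight for the open sets $S$ and $S\setminus\{j\}$, $j\in S$. For each $j\notin S$ it is also tight for $(S\setminus R)\cup\{j\}$, where $R$ attains $g(m_je_{v_j})$. These give $|N|+1$ affinely independent points. □

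## 5 Lifting coefficients on trees

It remains to compute the functions $g_v(\zeta)=g(\zeta e_v)$. Let $G$ be a tree, with $\sigma(\emptyset)=0$ and the items $J$ of Proposition 1. For each edge $vw$, in each direction, put

$$\kappa_{vw}=\min\{\sigma(W):w\in W,\ v\notin W\}-\lambda_w.$$

The numbers $\lambda_v$ and $\kappa_{vw}$ are obtained from minimum cuts. For nondecreasing functions $h,h'$ on $R_+$ that vanish at 0, define

$$(h\oplus_\lambda h')(\zeta)=\max\Big\{h(\zeta),\ h'(\zeta),\ \max\{h(\xi)+h'(\xi'):\ \xi,\xi'\ge0,\ \xi+\xi'=\zeta-\lambda\}\Big\}.$$

The third term is omitted if $\zeta<\lambda$. This operation is commutative and associative, and an empty combination is the zero function.

Starting from the leaves, define functions $h_{vw}$ as follows. Combine with $\oplus_{\lambda_w}$ the functions $\min\{\zeta,\rho_j\}$ for the items at $w$ and the functions $h_{ww'}$ for the neighbors $w'\ne v$ of $w$. Let $h_{vw}(\zeta)$ be the value of the result at $\min\{\zeta,\kappa_{vw}\}$.

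**Theorem 5** *On a tree, $g_v$ is the $\oplus_{\lambda_v}$-combination of the functions $\min\{\zeta,\rho_j\}$ for the items at $v$ and the functions $h_{vw}$ for the neighbors $w$ of $v$. For integral data, given the $\lambda_v$ and $\kappa_{vw}$, all the functions $g_v$ can be computed on $[0,\bar m]$, for an integer $\bar m\ge1$, in $O((|V|+|S|)\bar m^2)$ arithmetic operations.*

**Proof.** We show by induction that $h_{vw}(\zeta)$ is the largest value of a plan $t\le\rho$ that uses only items on the $w$-side of the edge $vw$ and is served by $\zeta e_v$. Three observations suffice.

First, a single item at $v$ with value $t_j$ is served by $\zeta e_v$ exactly when $t_j\le\zeta$.

Second, let $t$ use only items on the $w$-side of $vw$. We claim that $\zeta e_v$ serves $t$ if and only if $\min\{\zeta,\kappa_{vw}\}e_w$ does. In both cases, the constraints for sets avoiding $w$ reduce to the same constraints on the $w$-side. For $W\ni w$, the quantity $a_t(W)-\sigma(W)$ is a term depending on the $w$-side of $W$ plus a term that depends on the $v$-side and not on $t$. So if $\nu$ is its maximum over all $W\ni w$, then its maximum over those $W\ni w$ that avoid $v$ is $\nu-\kappa_{vw}$. In both cases, the remaining constraints therefore say that $\nu\le\min\{\zeta,\kappa_{vw}\}$.

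Third, let $t,t'$ be nonzero plans that use different items and lie in two subtrees sharing only $v$. By facts (a)–(c) with $o=v$, the least $\xi$ such that $\xi e_v$ serves $t$, if there is one, is $D_1(t,0)-\lambda_v>0$. Define $\xi'$ in the same way for $t'$. By (b), $\zeta e_v$ serves $t+t'$ exactly when both numbers exist and $\xi+\xi'+\lambda_v\le\zeta$. This is the operation $\oplus_{\lambda_v}$, whose first two terms account for the case in which one plan is zero.

Proposition 1 now gives the formula for $g_v$.

For integral data, all functions in the recursion are integral at the integers and have slope 0 or 1 between consecutive integers. They can therefore be stored as tables, and one operation costs $O(\bar m^2)$. Using prefix and suffix combinations at each node, $O(|V|+|S|)$ operations give all the $h_{vw}$ and $g_v$. □

Taking $\bar m=\max_{j\notin S}m_j$ yields every set $H_j$. Unless P = NP, the lifting function cannot be evaluated in polynomial time, even for lot-sizing.

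**Proposition 3** *Evaluating $f(\zeta e_v)$ is NP-hard when $G$ is a path.*

**Proof.** Take a subset sum instance with positive integers $w_1\le\dots\le w_n$ and target $B\le\sum_iw_i$. Put $w_0=0$, $w_{n+1}=w_n$ and $K=1+\sum_{i=1}^nw_i$.

On the path $1,\dots,n+1$, let $S$ have one arc into each node, with $m_i=2w_i$ for $i\le n$ and $m_{n+1}=w_n+K$. Let $d_i=m_i-(w_i-w_{i-1})$. Give the edges capacity $\sum_im_i$ in the forward direction and zero in the backward direction.

Only the sets $\{1,\dots,i\}$ impose constraints on plans $t\le\rho$, and $\sigma(\{1,\dots,i\})=w_i$. Thus $\lambda_i=w_i$ for all $i$, $\rho_i=w_i$ for $i\le n$, and $\rho_{n+1}=K$. Moreover, $\zeta e_1$ serves $t\le\rho$ exactly when $n(t)\le\zeta$. Hence

$$g_1(\zeta)=\max_R\min\{\rho(R),\ \zeta-c(R)\}.$$

Take $\zeta=K+2B$, so that $\zeta e_1\in P$. Sets $R$ without $n+1$ give less than $K$. A set $R=R_1\cup\{n+1\}$ with $R_1\subseteq\{1,\dots,n\}$ gives $K+\min\{w(R_1),\,2B-w(R_1)\}$. So $g_1(\zeta)=K+B$ if and only if some subset sums to $B$. □

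**Example (continued).** Add arcs 3 and 4, each of capacity 8, entering nodes 1 and 2 respectively. We have $\sigma(\{1\})=4$ and $\sigma(\{2\})=\sigma(V)=1$. Hence $\lambda_1=\lambda_2=1$, $\kappa_{12}=0$ and $\kappa_{21}=3$. Theorem 5 gives

$$g_1(\zeta)=\min\{\zeta,7\},\qquad g_2=\min\{\cdot\,,4\}\oplus_1\min\{\cdot\,,3\}.$$

On $[0,8]$ this means

$$f(\zeta e_1)=\max\{0,\zeta-7\},\qquad f(\zeta e_2)=\min\{1,\max\{0,\zeta-4\}\}.$$

Therefore $H_3=\{(0,0),(1,-7)\}$ and $H_4=\{(0,0),(\tfrac14,-1)\}$. Although $f$ is not superadditive, all four combinations define facets. One of them is

$$x_1+x_2+7(1-y_1)+4(1-y_2)+(x_3-7y_3)+(\tfrac14x_4-y_4)\le12.$$

Merging the two nodes and lifting as for a single node gives arc 4 the term $x_4-7y_4$ instead. That term is strictly weaker whenever $x_4<8y_4$.

## References

A. Atamtürk (2004). Sequence Independent Lifting for Mixed-Integer Programming. *Operations Research 52*, 487–490.

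A. Atamtürk, A. Gómez, and S. Küçükyavuz (2016). Three-Partition Flow Cover Inequalities for Constant Capacity Fixed-Charge Network Flow Problems. *Networks 67*, 299–315.

A. Atamtürk, S. Küçükyavuz, and B. Tezel (2017). Path Cover and Path Pack Inequalities for the Capacitated Fixed-Charge Network Flow Problem. *SIAM Journal on Optimization 27*, 1943–1976.

A. Atamtürk and J.C. Muñoz (2004). A Study of the Lot-Sizing Polytope. *Mathematical Programming 99*, 443–465.

J. Edmonds (1970). Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 69–87.

Z. Gu, G.L. Nemhauser, and M.W.P. Savelsbergh (2000). Sequence Independent Lifting in Mixed Integer Programming. *Journal of Combinatorial Optimization 4*, 109–129.

K. Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai (2026). On Strong Valid Inequalities for a Class of Mixed-Integer Nonlinear Sets with Box Constraints. arXiv:2601.18358.

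G.L. Nemhauser and L.A. Wolsey (1981). Maximizing Submodular Set Functions: Formulations and Analysis of Algorithms. *Annals of Discrete Mathematics 11*, 279–301.

M.W. Padberg, T.J. Van Roy, and L.A. Wolsey (1985). Valid Linear Inequalities for Fixed Charge Problems. *Operations Research 33*, 842–861.

Y. Pochet (1993). A Note on Lifting Single Node Flow Cover Inequalities. Unpublished manuscript, as cited by Gu, Nemhauser, and Savelsbergh (2000).

X. Shi, O.A. Prokopyev, and B. Zeng (2022). Sequence Independent Lifting for a Set of Submodular Maximization Problems. *Mathematical Programming 196*, 69–114.

L.A. Wolsey (1977). Valid Inequalities and Superadditivity for 0-1 Integer Programs. *Mathematics of Operations Research 2*, 66–77.

L.A. Wolsey (1989). Submodularity and Valid Inequalities in Capacitated Fixed Charge Networks. *Operations Research Letters 8*, 119–124.

B. Zeng and J.-P.P. Richard (2007). A Framework to Derive Multidimensional Superadditive Lifting Functions and Its Applications. In *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science 4513, 210–224.
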